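\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{Optimal Competitive Ratios for Polling Systems\\ with Similar Processing Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the online minimization of total completion time in a polling system with $k\geq2$ queues and a common positive setup time, where neither jobs nor setups can be interrupted. When processing times differ by a factor of at most $\gamma$, Xu and Gautam proved the competitive ratio $\max\{\frac{k+1}{k}\gamma,k+1\}$ for cyclic policies. A later general algorithm of Bienkowski, Kraska and Liu yields the ratio $3$. We show that serving a longest queue exhaustively, after one initial delay, achieves $1+\sqrt{\max\{2,\gamma\}}$ for every $k$. For $\gamma\leq2$ this equals $1+\sqrt2$, and no deterministic policy does better. For larger $\gamma$ it is within an additive $1$ of the best deterministic policy that does not see processing times in advance. For identical processing times, a random delay gives the ratio $1+\sqrt{3/2}$, which is optimal among randomized policies as $k\to\infty$. For arbitrary processing times we give a deterministic $2.87$-competitive policy, with no bound on its running time. The optimal ratio for $\gamma>2$ remains open.
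\end{abstract}

\section{Introduction}

Consider a machine that makes several kinds of products and must be prepared anew whenever the kind changes. A 3D printer that changes its material is an example. The waiting orders of each kind form a queue, and the machine is the server of a polling system. If orders follow no statistical pattern, a policy is naturally judged by its worst case against a schedule that knows all orders in advance.

Xu and Gautam \cite{XG} carried out such an analysis for the classical polling policies. Their main theorem bounds the competitive ratio of cyclic exhaustive and gated policies by a quantity that grows linearly with the number of queues and with the variation of processing times. In this paper we show that a policy of the same simplicity removes the first dependence and reduces the second to a square root. When processing times are within a factor of two, this policy is optimal among all deterministic online policies.

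\subsection{Problem Statement}

One server attends $k\geq2$ queues. Job $j$ joins one of the queues at its release date $r_j\geq0$ and needs processing time $p_j\geq0$. The server can process a job only when it is set up for the job's queue. At time $0$ it is not set up for any queue. A setup takes time $\tau>0$, may be performed for an empty queue, and remains valid until another setup begins. Neither a job nor a setup can be interrupted. The number $n$ of jobs is finite, and the objective is the sum of their completion times. This is the model of \cite{XG}. \emph{Throughout the paper we choose the unit of time so that $\tau=1$.}

\subsection{Preliminaries}

\subsubsection*{Machine Scheduling Problems}

We write the problem as $1\mid r_i,\tau\mid\sum C_i$. The constraint $p_{max}\leq\gamma p_{min}$ in the middle field bounds the variation of processing times. As in \cite{XG}, it includes the case where all processing times are zero.

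\subsubsection*{Scheduling Policies}

An online policy learns of a job at its release date, and a decision at time $t$ may use the jobs released at $t$. A policy is \emph{non-clairvoyant} if it learns $p_j$ only when job $j$ is completed. Otherwise it learns $p_j$ at time $r_j$.

\subsubsection*{Competitive Ratios}

Let $C^\pi(I)$ and $C^*(I)$ be the total completion times of instance $I$ under policy $\pi$ and in an optimal offline schedule. The policy is $\rho$-competitive if $C^\pi(I)\leq\rho C^*(I)$ for all $I$. For a randomized policy we require $\E\,C^\pi(I)\leq\rho C^*(I)$ for every fixed $I$.

\subsubsection*{Decomposition of Completion Times}

We fix an optimal schedule and number the jobs in the order in which it processes them. A \emph{run} is a maximal sequence of consecutive jobs from one queue. We compare the $m^{th}$ completion of a policy with that of the optimal schedule, and split each into time spent processing and time spent otherwise (setting up or idling). Table \ref{tab:notation} gives the notation. Thus
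\begin{equation}
C^\pi(I)=\sum_{m=1}^n(P_m+N_m),\qquad C^*(I)=\sum_{m=1}^nc_m=\sum_{m=1}^n(P_m^*+N_m^*).\label{eq:split}
\end{equation}
The sequence $N_m^*$ is nondecreasing, $N_m^*\geq q_m\geq1$, and every job of $J_m$ is released by time $s_m$. We write $x^+=\max\{x,0\}$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|p{11cm}|}
\hline
Notation & Meaning\\
\hline\hline
$s_m$, $c_m$ & Start and completion time of job $m$ in the optimal schedule\\ \hline
$J_m$, $q_m$ & The set $\{1,\dots,m\}$, and the number of runs that meet it\\ \hline
$P_m^*$, $N_m^*$ & $P_m^*=p_1+\dots+p_m$ and $N_m^*=c_m-P_m^*$\\ \hline
$P_m$ & Total processing time of the first $m$ jobs completed by the policy\\ \hline
$N(t)$ & Time in $[0,t]$ during which the policy is not processing\\ \hline
$N_m$ & Value of $N(t)$ at the $m^{th}$ completion of the policy\\ \hline
\end{tabular}
\caption{Notations}\label{tab:notation}
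\end{table}

\subsection{Related Work}

Without setup times, the optimal deterministic ratio is $2$ \cite{HV}. Zhang and Wirth \cite{ZW} give a lower bound and an online algorithm for family setups with identical processing times. As reported in \cite{XG}, their algorithm is $3$-competitive for $k=2$. The closest work to ours is \cite[Theorem 5]{XG}, which gives the ratio
\[
\kappa=\max\Big\{\frac{k+1}{k}\gamma,\;k+1\Big\}
\]
for cyclic exhaustive and gated policies. That paper also gives a $(2+\theta)$-competitive policy for the case $\tau\leq\theta p_{min}$.

The best bounds we know of that are independent of $k$, $\gamma$ and $\theta$ follow from Bienkowski, Kraska and Liu \cite[Corollary 3]{BKL}. For every ``$0$-resettable'' problem, their algorithm has deterministic ratio $3$ and randomized ratio $1+1/\ln2\approx2.443$. They do not discuss polling systems, but their result applies. Every schedule begins with a setup, so it can be replayed later from any state, and the earliest possible completion time is positive and known by the time it occurs. Their algorithm extends the phase-based methods of \cite{HSSW,HJ} and solves an offline optimization problem exactly in every phase.

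With zero processing times, the problem is a traveling repairman problem on a uniform metric in which moves cannot be interrupted. For the repairman problem on a line, Feuerstein and Stougie \cite{FS} proved a lower bound of $1+\sqrt2$. Exhaustive service of a longest queue is known to be optimal in symmetric stochastic models \cite{LNT,MC}. So the rule itself is classical, and what we add is the initial delay and the worst-case analysis.

This paper makes four contributions.
\begin{enumerate}
\item Our main result, Theorem \ref{thm:main}, replaces $\kappa$ by $1+\sqrt{\max\{2,\gamma\}}$. This is smaller than $\kappa$ for all $k$ and $\gamma$, smaller than $3$ for $\gamma<4$, and optimal among deterministic policies for $\gamma\leq2$.
\item For identical processing times, the optimal randomized ratio lies between $1+\sqrt{3/2}-4/k$ and $1+\sqrt{3/2}\approx2.225$.
\item For cyclic exhaustive and gated policies that do not wait, we sharpen $\kappa$ to $1+\max\{k,\sqrt\gamma\}$.
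\item For arbitrary processing times, we lower the deterministic bound from $3$ to $2.87$. As in \cite{BKL}, running time is not restricted here.
\end{enumerate}
Section \ref{sec:general} contains the lower bounds and an ordering lemma. Section \ref{sec:routing} treats cyclic and longest-queue routing, Section \ref{sec:phase} treats arbitrary processing times, and Section \ref{sec:conclusion} concludes. The longest-queue policy is analyzed in Appendix \ref{app}.

\section{General Results}\label{sec:general}

We begin with lower bounds that hold for every routing and service discipline. The first uses the device of \cite{HV}, which releases many jobs just after the policy has committed itself. We include this short argument to establish optimality and claim no priority for it.

\begin{thm}\label{thm:lower}
Let $k\geq2$.
\begin{enumerate}
\item[(a)] No deterministic online policy has a competitive ratio smaller than $1+\sqrt2$, even if all processing times are identical and positive.
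\item[(b)] No deterministic non-clairvoyant policy has a competitive ratio smaller than $\sqrt\gamma$ for $1\mid r_i,\tau,p_{max}\leq\gamma p_{min}\mid\sum C_i$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $M$ be a large integer, and let all processing times be $M^{-2}$. The policy begins at most one setup before time $1$, so we may assume that it has begun none for queue 1. Release one job in queue 1 at time $1$, and let $t\geq1$ be the time at which the policy begins to set up this queue. If $t\geq\sqrt2$, the ratio is at least $(1+\sqrt2)/(1+M^{-2})$.

Otherwise, release $M$ jobs in queue 2 at time $t+1/M$. The policy completes none of them before $t+2$. An offline schedule sets up queue 2 in advance, completes these jobs by $t+2/M$, and then serves queue 1, at a total cost of at most $Mt+8$. The ratio is at least $(t+2)/(t+8/M)\geq(\sqrt2+2)/(\sqrt2+8/M)$. Both bounds tend to $1+\sqrt2$.

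(b) Release $n$ jobs in one queue at time $0$, and let $x=1/(1+\sqrt\gamma)$. The first $\lfloor xn\rfloor$ jobs that the policy starts get processing time $\gamma$, and the others get $1$. An offline schedule serves the short jobs first. As $n\to\infty$, the resulting lower bound tends to
\[
\frac{1+(\gamma-1)(2x-x^2)}{1+(\gamma-1)x^2}=\sqrt\gamma.\qedhere
\]
\end{proof}

For randomized policies we use a random instance, following Yao's method \cite{Yao}. See \cite{SV} for its use in scheduling without setups.

\begin{thm}\label{thm:lowerrand}
No randomized online policy has a competitive ratio smaller than $1+\sqrt{3/2}-4/k$, even if all processing times are identical and positive.
\end{thm}

\begin{proof}
Let $x=\sqrt6-2$, and let $L,M\geq2$ be integers. For $0\leq i\leq L$ put $a_i=1+ix/L$ and $g_i=a_i-x$. Batch $i$ consists of $M^i$ jobs of processing time $M^{-L-1}$, released at time $a_i$ in one uniformly random queue. Batch $0$ is always present, and batch $i\geq1$ is present with probability $1-g_{i-1}/g_i$. All these choices are independent. Let $a$ be the release date of the last batch present. Since $g_L=1$, we have $\Pr(a\leq a_i)=g_i$, and hence $\E\,a=1+\frac{x^2}{2}(1+\frac1L)$.

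Let $Y$ be the time at which a $\rho$-competitive policy first starts a job of the last batch. If this is batch $i$, the policy pays at least $M^iY$. An offline schedule that sets up for this batch in advance and serves the others afterwards pays at most $M^i(a+O(L/M))$. Therefore
\begin{equation}
\E\,Y\leq\rho\,(\E\,a+O(L/M)).\label{eq:yao}
\end{equation}

Now fix the coin tosses of the policy. Let $s$ be the first time in $[1,1+x]$ at which it begins a setup, with $s=1+x$ if there is none. With probability at most $1/k$, the last batch joins the queue of the last setup begun before time $a$. In every other case this batch needs a setup that begins at or after $a$, so
\[
Y\geq s+1+\mathbf 1\{a>s\}.
\]
The event $a_i\leq s<a_{i+1}$, and the value of $s$ on this event, depend only on batches $0,\dots,i$. On this event, the conditional probability of $a>s$ is thus $1-g_i=1+x-a_i\geq1+x-s$. The last bound is trivial for $s=1+x$. Hence $s+1+\mathbf 1\{a>s\}$ has expectation at least $2+x=\sqrt6$. It is always less than $4$, so $\E\,Y\geq\sqrt6-4/k$.

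Average over the coin tosses, and let $M\to\infty$ and then $L\to\infty$ in \eqref{eq:yao}. The claim follows from $\sqrt6/(1+x^2/2)=1+\sqrt{3/2}$.
\end{proof}

The next lemma handles the terms $P_m$ of \eqref{eq:split} for all policies at once. The exact ratio for each $n$ is given in \cite[Proposition 2.4]{Bridges}. We prove the uniform bound that we need.

\begin{lem}\label{lem:order}
If $p_{max}\leq\gamma p_{min}$, then every policy satisfies $\sum_mP_m\leq\sqrt\gamma\sum_mP_m^*$.
\end{lem}

\begin{proof}
Summing over all $n^2$ ordered pairs $(i,j)$, we have
\[
2\sum_mP_m\leq\sum_jp_j+\sum_{i,j}\max\{p_i,p_j\},\qquad
2\sum_mP_m^*\geq\sum_jp_j+\sum_{i,j}\min\{p_i,p_j\}.
\]
Let $f(z)$ be the fraction of jobs longer than $z$. Since $2f-(1+\sqrt\gamma)f^2\leq1/(1+\sqrt\gamma)$,
\begin{align*}
\frac1{n^2}\sum_{i,j}\big(\max\{p_i,p_j\}-\sqrt\gamma\min\{p_i,p_j\}\big)
&=(1-\sqrt\gamma)p_{min}+\int_{p_{min}}^{p_{max}}\big(2f-(1+\sqrt\gamma)f^2\big)\,dz\\
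&\leq(1-\sqrt\gamma)p_{min}+\frac{(\gamma-1)p_{min}}{1+\sqrt\gamma}=0.\qedhere
\end{align*}
\end{proof}

\section{Scheduling Policies with Cyclic and Longest-Queue Routing}\label{sec:routing}

In this section we assume $p_{max}\leq\gamma p_{min}$. By Lemma \ref{lem:order}, it remains to bound the terms $N_m$. We first do so for cyclic routing. Recall that exhaustive service empties the queue, while gated service processes the jobs present at the end of the setup.

\begin{prop}\label{prop:cyclic}
Every cyclic policy with exhaustive or gated service that never idles while jobs are waiting is $(1+\max\{k,\sqrt\gamma\})$-competitive for $1\mid r_i,\tau,p_{max}\leq\gamma p_{min}\mid\sum C_i$, whether or not it skips empty queues.
\end{prop}

\begin{proof}
A setup that ends at or after $s_m$ is followed by the service of all remaining jobs of $J_m$ in that queue. After time $s_m$, no queue holding such a job is skipped, and the server does not idle while one remains. So $J_m$ is finished within $k$ of these setups, and $N_m\leq s_m+k\leq c_m+kN_m^*$. By \eqref{eq:split} and Lemma \ref{lem:order},
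\[
C^\pi(I)\leq C^*(I)+k\sum_mN_m^*+\sqrt\gamma\sum_mP_m^*\leq(1+\max\{k,\sqrt\gamma\})\,C^*(I).\qedhere
\]
\end{proof}

For these policies, the ratio $k+1$ thus holds for all $\gamma\leq k^2$, whereas $\kappa=k+1$ only for $\gamma\leq k$. No static routing discipline has a ratio below $k$ \cite[Theorem 3]{XG}, so further progress requires a different routing.

The proof above waits until the jobs of $J_m$ themselves are finished, although any $m$ jobs would do. The set $J_m$ occupies at most $q_m$ queues, and $q_m$ visits to longest queues complete at least as many jobs as those queues hold. This suggests the \emph{Delayed Longest Queue} (DLQ) policy of Algorithm \ref{alg:dlq}. It is non-clairvoyant and does not need to know $\gamma$.

\begin{algorithm}[ht]
Parameter: a delay $\xi\in[0,1]$, in units of the setup time.
\begin{enumerate}
\item Let $r_0=\max\{1,\min_jr_j\}$. Idle until time $\sigma=r_0+\xi$.
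\item If the system is empty, idle until the next arrival.
\item Choose a queue with the largest number of waiting jobs, breaking ties by index. Set it up, even if it was the last queue served.
\item Serve this queue in order of arrival until it is empty. Go to step 2.
\end{enumerate}
\caption{Delayed Longest Queue (DLQ)}\label{alg:dlq}
\end{algorithm}

\begin{thm}\label{thm:main}
For every $k$, DLQ with $\xi=\sqrt2-1$ is $\big(1+\sqrt{\max\{2,\gamma\}}\big)$-competitive for $1\mid r_i,\tau,p_{max}\leq\gamma p_{min}\mid\sum C_i$. In particular, for $k\geq2$ and $1\leq\gamma\leq2$, the optimal deterministic competitive ratio is exactly $1+\sqrt2$.
\end{thm}

\begin{proof}
The upper bound is proved in Appendix \ref{app}. The lower bound is Theorem \ref{thm:lower}(a).
\end{proof}

By Theorem \ref{thm:lower}(b), for $\gamma\geq2$ no deterministic non-clairvoyant policy improves this guarantee by more than $1$. There is no conflict with the lower bound $k$ for queue-length based routing in \cite[Theorem 1]{XG}, whose instance has unbounded $\gamma$.

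The analysis shows that $N_m\leq s_m+q_m$ for all jobs after the first optimal run. During the first run, DLQ can lose one more setup by choosing the wrong queue. However, the wrong queue is at least as long as the right one, and the optimal schedule reaches it only after a second setup. The gain on these jobs pays for the loss. The same accounting applies when the delay is random.

\begin{thm}\label{thm:rand}
Let $\rho=1+\sqrt{3/2}$. If all processing times are identical, then for every $k$, DLQ with $\xi$ drawn uniformly from $[0,1/\rho]$ is $\rho$-competitive. Hence the optimal randomized ratio for identical processing times tends to $1+\sqrt{3/2}$ as $k\to\infty$.
\end{thm}

\begin{proof}
The upper bound is proved in Appendix \ref{app}. The lower bound is Theorem \ref{thm:lowerrand}.
\end{proof}

\section{A Scheduling Policy Based on Job Processing Times}\label{sec:phase}

When $\gamma$ is unbounded, Theorem \ref{thm:lower}(b) shows that a deterministic policy must use processing times to have a constant ratio. We use the idea of \cite{HJ,BKL}: work in phases, and optimize in each phase the completion times plus a penalty for every job left over. Our phases grow faster than in \cite{BKL}. We can afford this because recently released jobs can be moved to the front of a schedule at the price of two setups.

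In this section let $\rho=2.87$. Define the phase boundaries $t_i$ and the increasing horizons $h_i$ by
\begin{gather*}
t_1=1.74,\qquad t_2=3.74,\qquad t_{i+1}=\rho t_i-1\quad(i\geq2),\\
h_1=2,\qquad h_2=t_3-t_2,\qquad h_i=t_{i+1}-t_i-2\quad(i\geq3).
\end{gather*}
Also put $t_0=-1$ and $h_0=0$. A \emph{plan} for phase $i$ is a schedule within $[t_i,t_{i+1}]$ for a subset of the jobs waiting at $t_i$, made as if the server were not set up for any queue.

\begin{algorithm}[ht]
For $i=1,2,\dots$:
\begin{enumerate}
\item At time $t_i$, choose a plan that maximizes $\sum_j(\rho h_i-C_j)$, where the sum is over the jobs of the plan and $C_j$ is the completion time of job $j$.
\item Execute the plan, and idle until $t_{i+1}$.
\end{enumerate}
\caption{Phase Scheduling}\label{alg:phase}
\end{algorithm}

The maximum exists, since one need only compare finitely many job sequences. We do not claim that it can be found in polynomial time.

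\begin{lem}\label{lem:plan}
For each $i\geq1$ there is a plan for phase $i$ that serves exactly the waiting jobs with $c_j<h_i$. It completes each of them by time $\rho c_j$ if $r_j>t_{i-1}$, and by time $\rho\max\{c_j,h_{i-1}\}$ otherwise.
\end{lem}

\begin{proof}
We schedule all jobs with $c_j<h_i$, and then replace those not waiting at $t_i$ by idle time. For $i=1$, shift the optimal schedule by $t_1$. This suffices because $t_1+h_1=t_2$ and $t_1+c_j\leq\rho c_j$ for $c_j\geq1$.

Let $i\geq3$, $a=t_{i-1}$ and $u=(t_i+2)/(\rho-1)$. We claim that
\begin{equation}
t_i+1+u=\rho u-1\leq\rho h_{i-1}.\label{eq:u}
\end{equation}
For $i=3$ we have $t_3=9.7338$, $u<6.28$ and $h_2+1/\rho>6.34$. For $i\geq4$ the inequality reads $(\rho a+1)/(\rho-1)\leq(\rho-1)a-3+1/\rho$. This holds for $a\geq9.6$, and $a\geq t_3$.

Cut the optimal schedule of the jobs with $c_j<h_i$ into three consecutive, possibly empty, segments:
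\[
X=\{j:c_j\leq u,\ s_j\leq a\},\qquad Y=\{j:c_j\leq u,\ s_j>a\},\qquad W=\{j:c_j>u\}.
\]
Starting at $t_i$, execute them in the order $Y,X,W$, keeping the timing inside each segment. The segment $X$ includes its initial setup, while $Y$ and $W$ each receive one new setup. Then:
\begin{itemize}
\item A job of $Y$ is completed by $t_i+1+c_j-a\leq\rho c_j$, since $t_i+1\leq\rho a$ and $c_j\geq a$.
\item A job of $X$ has $r_j\leq a$ and is completed by $t_i+1+u\leq\rho h_{i-1}$, by \eqref{eq:u}.
\item A job of $W$ is completed by $t_i+2+c_j\leq\rho c_j$, since $c_j>u$.
\end{itemize}
The whole schedule ends by $t_i+2+h_i=t_{i+1}$.

For $i=2$, let $a=t_1$ and define the segments with the conditions $c_j<2$ and $c_j\geq2$ in place of $c_j\leq u$ and $c_j>u$. All jobs of $X\cup Y$ belong to the first run, so one setup serves for both $Y$ and $X$. The bound for $Y$ holds as before, since $t_2+1\leq\rho t_1$. Let $e<2$ be the last optimal completion time in $X\cup Y$, with $e=0$ if this set is empty. Then $Y$ and $X$ are finished by $t_2+e<\rho h_1$. From time $t_2+e$ on we copy the optimal schedule shifted by $t_2$. A job of $W$ is completed at $t_2+c_j\leq\rho c_j$, and the schedule ends by $t_2+h_2=t_3$.
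\end{proof}

\begin{thm}\label{thm:phase}
Algorithm \ref{alg:phase} is $2.87$-competitive for $1\mid r_i,\tau\mid\sum C_i$.
\end{thm}

\begin{proof}
Let $G_i=\sum_j(\rho h_i-C_j)$, summed over the jobs served in phases $1,\dots,i$. We show by induction that
\begin{equation}
G_i\geq\rho\sum_{j:\,r_j\leq t_i}(h_i-c_j)^+.\label{eq:inv}
\end{equation}
Both sides vanish for $i=0$. From $i-1$ to $i$, the right side grows by $\rho(h_i-c_j)^+$ for each job with $t_{i-1}<r_j\leq t_i$, and by $\rho(h_i-\max\{c_j,h_{i-1}\})^+$ for each job with $r_j\leq t_{i-1}$.

A job served before phase $i$ is of the second kind. It adds $\rho(h_i-h_{i-1})$ to the left side, which covers its own increase. The plan of Lemma \ref{lem:plan} has value at least the total increase for the waiting jobs, and the plan chosen by the policy is at least as good. This proves \eqref{eq:inv}.

Take $i$ so large that all jobs are released by $t_i$ and $h_i>C^*(I)$. Then $G_i\geq\rho nh_i-\rho C^*(I)>\rho(n-1)h_i$. Hence all $n$ jobs have been served, and \eqref{eq:inv} becomes $C^\pi(I)\leq\rho C^*(I)$.
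\end{proof}

Table \ref{tab:results} collects the bounds that hold for all $k\geq2$ and all setup times.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|c|}
\hline
Policies & Processing times & Lower bound & Upper bound & From \cite{BKL}\\
\hline\hline
Deterministic & $\gamma\leq2$ & $1+\sqrt2$ & $1+\sqrt2$ & $3$\\ \hline
Deterministic & arbitrary & $1+\sqrt2$ & $2.87$ & $3$\\ \hline
Det.\ non-clairvoyant & $\gamma\geq2$ & $\sqrt\gamma$ & $1+\sqrt\gamma$ & not applicable\\ \hline
Randomized & $\gamma=1$ & $1+\sqrt{3/2}-4/k$ & $1+\sqrt{3/2}$ & $1+1/\ln2$\\ \hline
\end{tabular}
\caption{Summary of Competitive Ratios}\label{tab:results}
\end{table}

\section{Concluding Remarks and Future Work}\label{sec:conclusion}

When processing times are within a factor of two, one initial delay followed by exhaustive service of longest queues is an optimal deterministic policy for any number of queues. For identical processing times, randomizing that delay is optimal in the limit of many queues. We have not determined the optimal deterministic ratio for $\gamma>2$. It lies between $1+\sqrt2$ and $\min\{1+\sqrt\gamma,2.87\}$, and it would be interesting to know whether $1+\sqrt2$ is achievable for all processing times. The exact randomized ratio for fixed $k$ and the case of queue-dependent setup times are also left open.

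\appendix

\section{Proofs for Theorems \ref{thm:main} and \ref{thm:rand}}\label{app}

We use the following fact, which comes from comparing each sum with $\frac1u\int_0^\infty(\delta-z)^+dz$.

\begin{fact}\label{fact}
For $\delta\geq0$ and $u>0$, we have $\sum_{i\geq1}(\delta-iu)^+\leq\frac{\delta^2}{2u}\leq\sum_{i\geq0}(\delta-iu)^+$.
\end{fact}

Fix an instance, a delay $\xi\in[0,1]$ and a number $\alpha\geq\sqrt\gamma$. Define
\[
d_m=N_m-c_m-\alpha N_m^*.
\]
By \eqref{eq:split} and Lemma \ref{lem:order},
\begin{equation}
C^{DLQ}(I)\leq(1+\alpha)\,C^*(I)+\sum_{m=1}^nd_m.\label{eq:goal}
\end{equation}
So it suffices to show that $\sum_md_m$, or its expectation, is at most zero. No schedule starts a job before $r_0$, and hence $s_m\geq N_m^*\geq r_0\geq1$.

A \emph{visit} $v$ of DLQ is one execution of steps 3 and 4. It starts at time $S_v$, ends at time $F_v\geq S_v+1$, and serves $n_v$ jobs. The number $n_v$ is at least the length of every queue at time $S_v$. All jobs of the visited queue that are released by $F_v$ are completed by $F_v$. The first visit starts at $\sigma$. A time $t\geq\sigma$ is \emph{free} if no visit has $S_v<t<F_v$.

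\begin{lem}\label{lem:count}
Let $t$ be a free time and $J$ a set of jobs released by $t$. Suppose that the visits ending by $t$ serve at least $z$ jobs outside $J$, and that the jobs of $J$ they leave unserved lie in at most $q$ queues. Then $N_m\leq N(t)+q$ for all $m\leq|J|+z$.
\end{lem}

\begin{proof}
Let $\ell_1\geq\dots\geq\ell_{q'}>0$, with $q'\leq q$, be the numbers of unserved jobs of $J$ in these queues. Let $i\leq q'$. After $i-1$ further visits, one of the first $i$ of these queues is still unvisited, and it holds at least $\ell_i$ jobs. So the $i^{th}$ further visit starts without idling and serves at least $\ell_i$ jobs. After $q'$ visits, at least $|J|+z$ jobs have been completed in total, and $N$ has grown by $q'$.
\end{proof}

We say that visit $v$ \emph{covers} time $R$ if $S_v<R\leq F_v$. At most one visit does so. Define the free time $t(R)\geq R$ to be $F_v$ if $v$ covers $R$, and $\max\{R,\sigma\}$ if no visit covers $R$. Then
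\begin{equation}
N(t(R))\leq\begin{cases}S_v+1&\text{if $v$ covers $R$,}\\ \max\{R,\sigma\}&\text{if no visit covers $R$.}\end{cases}\label{eq:free}
\end{equation}

We first consider the jobs after the first run. For them, the visit in progress at time $s_m$ costs nothing extra.

\begin{lem}\label{lem:later}
If $q_m\geq2$, then $N_m\leq s_m+q_m$, and hence $d_m\leq0$.
\end{lem}

\begin{proof}
Let $R=s_m$. The optimal schedule performs a setup between jobs $1$ and $m$, so $R\geq r_0+1\geq\sigma$. If no visit covers $R$, or if the covering visit starts by $R-1$, then $N(t(R))\leq R$ by \eqref{eq:free}. Lemma \ref{lem:count} with $J=J_m$ and $q=q_m$ then gives the bound.

Now let $v$ cover $R$, with $S_v>R-1$. Since $N(F_v)\leq R+1$, it is enough to apply Lemma \ref{lem:count} at time $F_v$ with $q=q_m-1$. If some job of $J_m$ belongs to the queue of $v$, we can take $J=J_m$, because this queue is empty at time $F_v\geq R$.

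Otherwise all $n_v$ jobs served by $v$ lie outside $J_m$. Let $Q$ be the queue of the run just before the run of job $m$. The optimal schedule completes all jobs of $J_m$ in $Q$ before it sets up for the run of job $m$. These jobs are therefore released by $R-1<S_v$. Let $K$ be the set of those still waiting at $S_v$. Since DLQ chose a longest queue, $|K|\leq n_v$. Take $J=J_m\setminus K$ and $z=n_v$. Then $|J|+z\geq m$. The unserved jobs of $J$ avoid $Q$, so they lie in at most $q_m-1$ queues.

Finally, $d_m\leq0$ follows from $s_m\leq c_m$ and $q_m\leq N_m^*$.
\end{proof}

Let the first run consist of the jobs $1,\dots,m_1$, and call its queue $Q_1$. A \emph{decoy} is a visit to a queue other than $Q_1$ that covers $s_m$ for some $m\leq m_1$. Let $Z$ be the total number of jobs served in decoys. Each of these jobs gives a credit.

\begin{lem}\label{lem:credit}
$\sum_{m>m_1}d_m\leq-(2\alpha-1)Z$.
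\end{lem}

\begin{proof}
The jobs served in decoys lie outside $J_{m_1}$, so $m_1+Z\leq n$. By Lemma \ref{lem:later}, it suffices to assume $Z>0$ and show that $d_m\leq1-2\alpha$ for $m_1<m\leq m_1+Z$.

Let $R=s_{m_1}$. Every decoy starts before $R$ and thus ends by $t(R)$. In particular $\sigma<R$, so $N(t(R))\leq R+1$. Lemma \ref{lem:count} with $J=J_{m_1}$, $z=Z$ and $q=1$ gives $N_m\leq R+2$. In the optimal schedule, job $m$ follows a second setup, so $c_m\geq R+1$ and $N_m^*\geq2$. Hence $d_m\leq1-2\alpha$.
\end{proof}

The next lemma bounds the loss during the first run and relates it to the size of the decoy that causes it.

\begin{lem}\label{lem:first}
\begin{enumerate}
\item[(a)] Suppose $m\leq m_1$ and no decoy covers $s_m$. Then $N_m\leq\max\{s_m,\sigma\}+1$. If also $s_m\leq\sigma+1$, then $N_m\leq\sigma+1$.
\item[(b)] Let $v$ be a decoy, let $l+1,\dots,l+b$ be the indices $m\leq m_1$ for which $v$ covers $s_m$, and put $\nu=N_{l+1}^*$. Then for $1\leq i\leq b$,
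\[
N_{l+i}\leq S_v+2\qquad\text{and}\qquad d_{l+i}\leq2-\alpha\nu-ip_{min}.
\]
Moreover, $p_{max}\,n_v\geq N(S_v)-\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
For $m\leq m_1$, apply Lemma \ref{lem:count} with $J=J_m$ at time $t(s_m)$. We may take $q=0$ if $s_m$ is covered by a visit to $Q_1$, and $q=1$ otherwise. Together with \eqref{eq:free}, this gives all the stated bounds on $N_m$. For the second part of (a), note that the first visit covers every time in $(\sigma,\sigma+1]$.

In (b) we have $c_{l+i}\geq S_v+ip_{min}$ and $N_{l+i}^*\geq\nu$, which gives the bound on $d_{l+i}$. The jobs $1,\dots,l$ start by time $S_v$ in the optimal schedule, so they are released by then. Their total processing time is $s_{l+1}-\nu\geq S_v-\nu$. By time $S_v$, DLQ has processed for only $S_v-N(S_v)$ time units. So at least $N(S_v)-\nu$ units of work are waiting in $Q_1$ at time $S_v$, and $Q_1$ then holds at most $n_v$ jobs.
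\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let $\alpha=\sqrt{\max\{2,\gamma\}}$ and $\xi=\sqrt2-1$. If $m\leq m_1$ and no decoy covers $s_m$, then Lemma \ref{lem:first}(a) and $s_m\geq r_0$ give $N_m\leq s_m+\sqrt2$. Hence $d_m\leq0$.

Consider a decoy $v$, in the notation of Lemma \ref{lem:first}(b), and let $\delta=2-\alpha\nu$. We claim that $\sum_{i=1}^bd_{l+i}\leq n_v$. This is clear if $\delta\leq0$. Suppose $\delta>0$. Since $N(S_v)\geq\sigma\geq\sqrt2$,
\[
\delta\leq\sqrt2\,(\sqrt2-\nu)\leq\sqrt2\,p_{max}n_v\leq\sqrt2\,\alpha^2p_{min}n_v.
\]
In particular $p_{min}>0$. We also have $\delta\leq2-\alpha$. By Fact \ref{fact} and the bound $(2-\alpha)\alpha^2\leq32/27<\sqrt2$,
\[
\sum_{i=1}^bd_{l+i}\leq\frac{\delta^2}{2p_{min}}\leq\frac{(2-\alpha)\alpha^2}{\sqrt2}\,n_v\leq n_v.
\]
Summing over the decoys gives $\sum_{m\leq m_1}d_m\leq Z$. By Lemma \ref{lem:credit}, $\sum_md_m\leq(2-2\alpha)Z\leq0$, and \eqref{eq:goal} completes the proof.
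\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:rand}]
Let all processing times equal $p$, and let $\alpha=\sqrt{3/2}$, so that $\rho=1+\alpha$. The time $\sigma$ is uniform on $[r_0,r_0+1/\rho]$, and
\[
\E\,\xi=\frac1{2\rho}=\alpha-1.
\]
Let $D$ be the event that the first visit is a decoy. Write $Z=Z_1+Z_2$, where $Z_1$ is the contribution of the first visit. Let $m_0$ be the number of indices $m\leq m_1$ with $s_m\leq r_0+1$. Neither $m_0$ nor $m_1$ depends on $\xi$.

\emph{Step 1: the indices $m_0<m\leq m_1$.} Here $s_m>r_0+1\geq\sigma$. If no decoy covers $s_m$, then $d_m\leq1-\alpha$ by Lemma \ref{lem:first}(a). If the first visit is a decoy and covers $s_m$, then $d_m\leq\sigma+2-(r_0+1)-\alpha=\xi+1-\alpha$. For a later decoy $v$, Lemma \ref{lem:first}(b), together with $\nu\geq1$ and $N(S_v)\geq\sigma+1\geq2$, gives
\[
d_{l+i}\leq(1-\alpha)+(\delta-ip),\qquad\text{where }\delta=2-\nu\leq\min\{1,pn_v\}.
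\]
If $\delta>0$, then $p>0$, and Fact \ref{fact} gives $\sum_i(\delta-ip)^+\leq n_v/2$. If $\delta\leq0$, this sum is zero. Therefore
\[
\sum_{m_0<m\leq m_1}d_m\leq(m_1-m_0)(\xi+1-\alpha)+Z_2/2.
\]
The first term has expectation zero. With Lemma \ref{lem:credit} we obtain
\begin{equation}
\E\sum_{m=1}^nd_m\leq\sum_{m\leq m_0}\E\,d_m-(2\alpha-1)\,\E\,Z_1.\label{eq:step1}
\end{equation}

\emph{Step 2: the indices $m\leq m_0$.} Put
\[
A_m=\Pr(D,\ \sigma\geq N_m^*),\qquad B_m=\Pr(D,\ \sigma\geq s_m),\qquad u=\rho p.
\]
The sequence $A_m$ is nonincreasing. Since $s_m-N_m^*=(m-1)p$ and $\sigma$ has density at most $\rho$, we have $B_m\geq(A_m-(m-1)u)^+$. At time $\sigma$, the queue $Q_1$ holds every job $m\leq m_0$ with $s_m\leq\sigma$. Hence $\E\,Z_1\geq\sum_{m\leq m_0}B_m$.

Since $s_m\leq\sigma+1$, only the first visit can cover $s_m$. So Lemma \ref{lem:first} gives $N_m\leq\sigma+1+\mathbf 1\{D,\ \sigma<s_m\}$, and
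\[
\E\,N_m\leq r_0+\alpha+\Pr(\sigma<N_m^*)+A_m-B_m\leq r_0+\alpha+\rho(N_m^*-r_0)+A_m-B_m.
\]
As $c_m+\alpha N_m^*=\rho N_m^*+mp$ and $r_0\geq1$, it follows that $\E\,d_m\leq A_m-B_m-mp$. Substituting in \eqref{eq:step1} yields
\begin{equation}
\E\sum_{m=1}^nd_m\leq\sum_{m\leq m_0}\phi_m(A_m),\qquad\text{where }\phi_m(y)=y-mp-2\alpha\big(y-(m-1)u\big)^+.\label{eq:step2}
\end{equation}

\emph{Step 3: the sum in \eqref{eq:step2} is not positive.} This is clear if $m_0=0$ or $p=0$. Otherwise let $j$ be the largest index $m\leq m_0$ with $A_m\geq(m-1)u$, and let $A=\min\{A_j,ju\}$. Then
\[
A_m\geq A\geq(m-1)u\quad\text{for }m\leq j,\qquad A_m\leq A\leq(m-1)u\quad\text{for }j<m\leq m_0.
\]
The function $\phi_m$ increases up to $(m-1)u$ and decreases afterwards, so $\phi_m(A_m)\leq\phi_m(A)$ in both cases. Since $A\leq ju$, the indices $m\leq j$ include all positive terms of the form $A-(m-1)u$. Both parts of Fact \ref{fact} now give
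\[
\sum_{m\leq m_0}\phi_m(A)\leq\frac{A^2}{2p}-2\alpha\,\frac{A^2}{2u}=\frac{A^2}{2p}\Big(1-\frac{2\alpha}{1+\alpha}\Big)\leq0.
\]
Taking expectations in \eqref{eq:goal} completes the proof.
\end{proof}

\end{document}
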